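# Hold-out on a typical Markov chain: a Gumbel mixing profile and the rate $m^{-2/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oracle inequalities for the hold-out method on a Markov chain depend on how fast the chain forgets the worst possible learning set. We determine this for a chain of large order $p$ whose transition probabilities are drawn at random, for instance from a uniform or Dirichlet law. A typical learning set is forgotten at the entropic time, with a Gaussian profile of width $\sqrt p$. The worst one is remembered for an additional time of order $p/\ln p$, which we compute, and is then forgotten with a Gumbel profile of width $p/\ln^2p$. As an application, we show that on a uniformly drawn binary chain, the largest cost of comparing a predictor with the best one on $m$ observations is asymptotic to $c_*m^{-2/3}$, with $c_*\approx0.20$, until $m$ reaches the order $8^p$.

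## 1. Introduction

When a prediction model for a time series is chosen by hold-out, the candidates are fitted on $n$ observations and compared on the next $m$. Garnier, Langhendries and Rynkiewicz [8] proved oracle inequalities for this method on uniformly ergodic Markov chains. Their bounds hold for every learning set, so they involve the distance to equilibrium $d(t)$ from the worst starting point. In their last remark, they draw a binary chain of order $p$ with $2^p$ independent uniform transition probabilities, and observe that almost every such chain gives a remainder $O(1/m)$. The constant in this remainder is random and depends on $p$. This raises a question: on a typical chain, how much longer is the worst learning set remembered than an ordinary one, and what does hold-out really cost?

Such a chain is a random walk with random weights on the de Bruijn graph. Ayyer and Strehl [1] solved a model on this graph with specially structured rates. The closest results concern walks on random graphs, where the distance to equilibrium falls abruptly at an entropic time, with a Gaussian profile (see Lubetzky and Sly [12], Ben-Hamou and Salez [2], and Bianchi and Passuello [4]). For sparse random digraphs, Bordenave, Caputo and Salez [5] obtain the same Gaussian profile from every starting point. In [6], they allow general weights and locate the cutoff to first order. These proofs use the randomness of the graph, which is absent here. In other models, a few slow starting points destroy the worst-case cutoff altogether (see Berestycki et al. [3] and Dubail [7]).

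We find an intermediate behaviour which, to our knowledge, has not been described for entropic cutoff. The slow starting points leave the first order unchanged, but they determine the second order, the window and the profile. For the uniform binary chain, let $D$ solve $D\ln(D/2e)=p\ln2$. Our main result states that, in probability,
$$
d\Big(\Big\lfloor 2p\ln 2+D+\lambda\frac{D}{\ln D}\Big\rfloor\Big)\longrightarrow \exp(-e^{\lambda}),\qquad\lambda\in\mathbb R .
$$
The delay is caused by rare runs of almost deterministic transitions, along which the chain produces almost no entropy. Two ideas in the proof come from [5, 6]: truncating the weights of paths, and replacing the stationary law by a short run from the uniform law.

The next section presents the model and exponential inequalities for the weights of paths. The third section gives first bounds on the distance to an approximate equilibrium. The fourth section proves the Gumbel profile, and the fifth deduces the noise condition and the rate of hold-out. The longer proofs are in the Appendix.

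## 2. The model

### 2.1. Assumptions and definitions for the random kernel

Let $\mathcal Y$ be a fixed alphabet with $q\ge2$ letters, let $V=\mathcal Y^p$, and let $M=q^p$. The *context* of the process $(Y_t)$ is $Z_t=(Y_{t-p+1},\dots,Y_t)\in V$. Given $Z_t=z$, the next letter is $y$ with probability $\omega_z(y)$.

**Assumption (A).** The probability vectors $\omega_z$, $z\in V$, are independent copies of a vector $\omega$ whose law does not depend on $p$. Its coordinates are positive and exchangeable, and for some $C_0,\beta>0$,
$$
\phi(\theta):=\mathbb E\sum_y\omega(y)^\theta\sim C_0\theta^{-\beta}\qquad(\theta\to\infty).
$$

Every symmetric Dirichlet law with parameter $\alpha$ satisfies (A), with $\beta=(q-1)\alpha$ and $C_0=q\Gamma(q\alpha)/\Gamma(\alpha)$.

We assume (A) throughout. The symbols $\mathbb P,\mathbb E$ refer to the kernel, and $\mathbf P$ to the chain given its kernel. Limits are taken as $p\to\infty$, and "w.h.p." means with probability tending to one. The constant $C$ does not depend on $p$ and may change from line to line. We write $\Phi$ for the standard normal distribution function.

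**Definition 1.** Let $P$ be the transition matrix of $(Z_t)$ and $Q$ its stationary law. We set
$$
d_x(t)=d_{TV}(P^t(x,\cdot),Q),\qquad d(t)=\max_xd_x(t),\qquad t_{mix}(\varepsilon)=\min\{t:d(t)\le\varepsilon\},
$$
and $t_{mix}=t_{mix}(1/4)$.

**Remark 1.** The observations in [8] are the pairs $X_t=(Z_{t-1},Y_t)$, whose mixing time is $t_{mix}+1$. If the learning set ends with $Z_n=x$, then $d_x(b)$ is exactly the distance between the conditional law of $(X_t)_{t>n+b}$ and its stationary law.

**Definition 2.** Let $\xi$ have the law given by $\mathbb Ef(\xi)=\mathbb E\sum_y\omega(y)f(-\ln\omega(y))$. Let $H$ be its mean, $\sigma^2$ its variance, and $\Sigma_t$ a sum of $t$ independent copies. We set
$$
t_*=\frac{\ln M}{H},\qquad A=\frac{e\,C_0^{1/\beta}}{\beta},
$$
and we define $D>A$ by $\beta D\ln(D/A)=\ln M$.

Thus $D\sim p\ln q/(\beta\ln p)$. Since $\phi$ decays polynomially, $\xi$ is not constant. Hence $\sigma>0$ and $0<H<\ln q$, so $t_*-p$ grows linearly in $p$. Also $\kappa:=\phi(2)\in(1/q,1)$. For the uniform binary chain, $\phi(\theta)=2/(1+\theta)$, $H=\sigma=1/2$, $\beta=1$ and $A=2e$.

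### 2.2. Paths and words

A *path* $\gamma=(\gamma_0,\dots,\gamma_t)$ of length $t$ is the sequence of contexts obtained by appending $t$ letters to $\gamma_0$. Its *weight* $w(\gamma)$ is the product of its transition probabilities. It is *simple* if its vertices are distinct. In a *uniform* path, the appended letters are independent and uniform. If $\gamma_0,\dots,\gamma_{t-1}$ are distinct, then
$$
\mathbb E\big[w(\gamma)f(-\ln w(\gamma))\big]=q^{-t}\,\mathbb Ef(\Sigma_t),\qquad \mathbb E\,w(\gamma)^\theta=q^{-t}\phi(\theta)^t. \tag{1}
$$

We will often use the following *matching bound*. Suppose that two blocks of $r$ letters end at different times, and that each letter of the later block is uniform given everything before it. Revealing the letters in time order shows that the blocks agree with probability $q^{-r}$.

**Definition 3.** A context $x$ is *$r$-free* if distinct paths from $x$ of length at most $r$ have distinct ends. It is *backward $r$-free* if distinct paths to $x$ of length at most $r$ have distinct starts.

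**Lemma 1.** Let $1\le r\le p/4$.

1. At most $r^2q^r$ contexts are not $r$-free, and the same holds backward.
2. Every context has at most one successor that is not $r$-free.
3. A uniform path of length $t$ from an $r$-free context is simple with probability at least $1-t^2q^{-r}$.

**Proof.** Suppose that two distinct paths from $x$, of lengths $i\le j\le r$, have the same end. Then $i<j$, because the end displays all the appended letters, and $x_{i+1}\cdots x_p$ has period $j-i$. So $x$ is determined by $i$, $j$ and its first $j$ letters. Reversing the words gives the backward statement.

If $\zeta y$ and $\zeta y'$ are not $r$-free, they have periods $b,b'\le r$ from position $r$ on. Hence $y=\zeta_{p-b}=\zeta_{p-b-b'}=\zeta_{p-b'}=y'$.

Finally, for $i<j$, the equality $\gamma_i=\gamma_j$ is impossible if $j\le r$. Otherwise it has probability at most $q^{-r}$, by the matching bound. ∎

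### 2.3. Exponential inequalities for the weights

Let $\gamma$ be a simple path or a simple cycle of length $\ell$, let $u>0$, and let $\theta=\beta\ell/u$. Since $\phi(\theta)\le C\theta^{-\beta}$ for all $\theta>0$, equation (1) gives
$$
q^\ell\,\mathbb P(w(\gamma)\ge e^{-u})\le e^{\theta u}\phi(\theta)^\ell\le(Cu/\ell)^{\beta\ell}. \tag{2}
$$
For fixed $u$ and $\ell\to\infty$, assumption (A) gives more precisely
$$
Me^{\theta u}\phi(\theta)^\ell=N_\ell(u)\,e^{o(\ell)},\qquad\text{where } N_\ell(u):=M(Au/\ell)^{\beta\ell}. \tag{3}
$$
By the definition of $D$,
$$
\ell=D+(\lambda+o(1))\frac D{\ln D}\quad\Longrightarrow\quad\ln N_\ell(u)=\beta D\,(\ln u-\lambda+o(1)). \tag{4}
$$
The change of sign at $u=e^\lambda$ is the source of the Gumbel law.

From now on, we set
$$
k=\lceil\ln^2p\rceil,\qquad a=\ln^3p,\qquad\ell_0=\lceil D/4\rceil .
$$
A path is *heavy* if its weight exceeds $e^{-a}$. A context is *exceptional* if it is not $\lceil4D\rceil$-free. By Lemma 1, there are at most $M^{o(1)}$ exceptional contexts. The next lemma is proven in the Appendix.

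**Lemma 2.** Let $\ell$ be as in (4), and let $0<u<e^\lambda$. The following hold w.h.p.

1. No path of length $p$ is heavy.
2. No path of length $\ell_0$ starting at an exceptional context, or at a successor of one, is heavy.
3. For every non-exceptional $x$, the heavy paths of length $\ell$ from $x$ have total weight less than $e^{-u}$.

## 3. First bounds with an approximate equilibrium

### 3.1. Bound from a fixed context

Let $\nu$ be the uniform law on $V$, and let $\pi=\nu P^k$. If $z$ is backward $k$-free, then $M\pi(z)$ has the law of the term $W_k$ of a multiplicative cascade (see Kahane and Peyrière [10]):
$$
W_0=1,\qquad W_j\overset{d}{=}\sum_{i=1}^qU_iW_{j-1}^{(i)} .
$$
Here the $U_i$ are distributed as one coordinate of $\omega$, the $W^{(i)}_{j-1}$ as $W_{j-1}$, and all are independent. So $\mathbb EW_j=1$ and
$$
\mathbb EW_j^2=\kappa\,\mathbb EW_{j-1}^2+1-\frac1q\le C_*:=\frac{1-1/q}{1-\kappa}.
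$$
The remaining contexts number at most $k^2q^k$, and they satisfy $M\pi(z)\le q^k$. Using also the Cauchy–Schwarz inequality, we obtain
$$
M\,\mathbb E\|\pi\|_2^2\le C_*+o(1),\qquad \mathbb E\max_{|\Lambda|\le M/p}\pi(\Lambda)\to0. \tag{5}
$$

A second moment computation, given in the Appendix, yields the following.

**Proposition 1.** Let $t_*-o(p)\le t\le2t_*$, and suppose that $\mathbb P(\Sigma_t\ge\ln M)\to\rho$. Then, uniformly over $2k$-free contexts $x$,
$$
\mathbb E\,\big|d_{TV}(P^t(x,\cdot),\pi)-(1-\rho)\big|\to0 .
$$

### 3.2. Bound from all contexts

Proposition 1 is too weak for a union bound over the $M$ contexts. However, the mass that has avoided the heavy paths is so spread out that its evolution is strongly concentrated. Let $\mu_{x,\ell}(z)$ be the weight of the path of length $\ell\le p$ from $x$ to $z$ if this path exists and is not heavy, and zero otherwise. Let $|\mu_{x,\ell}|$ be the total mass of this measure.

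**Proposition 2.** Let $\varepsilon>0$. W.h.p., simultaneously for all non-exceptional $x$, all $1\le\ell\le2D$ and all $t\in[t_*+p^{2/3},2t_*]$,
$$
\big\|\mu_{x,\ell}P^t-|\mu_{x,\ell}|\,\pi\big\|_1\le\varepsilon,
$$
and consequently $d_{TV}(P^{\ell+t}(x,\cdot),\pi)\le1-|\mu_{x,\ell}|+\varepsilon$.

The proof is in the Appendix.

## 4. Sharp profile for the worst learning set

### 4.1. Existence of slow contexts

The next proposition, also proven in the Appendix, shows that the paths counted by $N_\ell(u)$ exist and delay mixing by their full length.

**Proposition 3.** Let $u,\varepsilon>0$, let $\ell$ be of order $D$, and suppose that $\liminf D^{-1}\ln N_\ell(u)>0$. Let $t=\lfloor t_*-p^{2/3}\rfloor$. W.h.p., at least $N_\ell(u)e^{-\varepsilon D}$ contexts $x$ satisfy
$$
d_{TV}(P^{\ell+t}(x,\cdot),\pi)\ge e^{-u}-\varepsilon .
$$

### 4.2. The Gumbel profile

We can now state the main result.

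**Theorem 4.1.** Assume (A). Let $\lambda\in\mathbb R$, and let $T=t_*+D+(\lambda+o(1))D/\ln D$ be an integer. Then, in probability,
$$
d(T)\to\exp(-e^\lambda).
$$
Consequently, for every $\varepsilon\in(0,1)$,
$$
t_{mix}(\varepsilon)=t_*+D+\big(\ln\ln(1/\varepsilon)+o_{\mathbb P}(1)\big)\frac D{\ln D}.
$$

**Proof.** Fix $\varepsilon>0$ and $0<u<e^\lambda$, and work on the events of Lemma 2 and Proposition 2. Write $T=\ell+\lceil t_*+p^{2/3}\rceil$. Since $p^{2/3}=o(D/\ln D)$, the length $\ell$ is as in (4). For non-exceptional $x$, Lemma 2(3) and Proposition 2 give
$$
d_{TV}(P^T(x,\cdot),\pi)\le e^{-u}+\varepsilon .
$$

Now let $x$ be exceptional. By Lemma 1(2), at most one path of length $\ell_0$ from $x$ stays in the exceptional set. By Lemma 2(2), its weight is at most $e^{-a}$. Every other path first leaves this set at a time $s\le\ell_0$, at a context $x'$ for which $|\mu_{x',\ell_0}|=1$. The remaining time $T-s-\ell_0$ lies in $[t_*+p^{2/3},2t_*]$. The strong Markov property and Proposition 2 therefore give $d_{TV}(P^T(x,\cdot),\pi)\le e^{-a}+\varepsilon$.

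We have shown that
$$
\max_xd_{TV}(P^T(x,\cdot),\pi)\le\exp(-e^\lambda)+o_{\mathbb P}(1).
$$
Since $Q=QP^T$, the same bound holds for $d_{TV}(Q,\pi)$. As $\lambda$ is arbitrary,
$$
\mathbb E\|Q-\pi\|_1\to0. \tag{6}
$$
This proves the upper bound on $d(T)$.

For the lower bound, take $u>e^\lambda$ and write $T=\ell+\lfloor t_*-p^{2/3}\rfloor$. By (4), Proposition 3 applies. Together with (6), it gives $d(T)\ge e^{-u}-2\varepsilon$ w.h.p. The formula for $t_{mix}(\varepsilon)$ follows because $d$ is non-increasing. ∎

The same tools describe the typical learning set, and count the learning sets that lie between the two extremes.

**Theorem 4.2.** Assume (A).

1. If $t=t_*+(\lambda+o(1))\sigma\sqrt{t_*}/H$, then $\sum_xQ(x)\,|d_x(t)-\Phi(-\lambda)|\to0$ in probability.
2. For $\vartheta,\varepsilon\in(0,1)$, the number of contexts $x$ with $d_x(\lfloor t_*+\vartheta D\rfloor)>\varepsilon$ is $M^{1-\vartheta+o_{\mathbb P}(1)}$.

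**Proof.** Put $e_x=|d_x(t)-\Phi(-\lambda)|$. By the central limit theorem, Proposition 1 applies with $\rho=\Phi(\lambda)$. With Lemma 1 and (6), it gives $M^{-1}\sum_xe_x^2\to0$ in probability. Moreover,
$$
\sum_xQ(x)e_x\le\|Q-\pi\|_1+\|\pi\|_2\|e\|_2,
$$
so the first claim follows from (5) and (6).

For the second claim, take $\ell\sim\vartheta D$, so that $N_\ell(u)=M^{1-\vartheta+o(1)}$ for every fixed $u$. Proposition 3 with small $u$, together with (6), gives the lower bound. By Proposition 2 and (6), w.h.p. every context that is counted is exceptional or starts a heavy simple path of length $\ell=\lfloor t_*+\vartheta D\rfloor-\lceil t_*+p^{2/3}\rceil$. By (2), the expected number of these paths is at most $M(Ca/\ell)^{\beta\ell}=M^{1-\vartheta+o(1)}$. ∎

## 5. Rate of hold-out under the typical noise condition

In this section, the chain is the uniform binary chain of [8], and the loss is the misclassification loss. For a prediction function $g:V\to\{0,1\}$, let $\mathbb L(g)$ be its stationary risk and $\hat L_m(g)$ its mean loss on the validation set. Let $g^*$ be the best prediction function.

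### 5.1. The noise condition

The margins $h_z=|2\omega_z(1)-1|$ are independent and uniform on $[0,1]$. The rate $1/m$ in [8] uses $h=\min_zh_z$, which is of order $2^{-p}$. Above this scale, the relevant quantity is
$$
\Psi(s)=Q\{z:h_z\le s\}.
$$
Although $Q$ depends on the margins, equation (6) allows us to evaluate it.

**Proposition 4.** If $s\le1/2$ and $2^ps\to\infty$, then $\Psi(s)/s\to1$ in probability.

This linear behaviour corresponds to the noise condition of Mammen and Tsybakov [13] with exponent $1/2$ in the notation of [8].

### 5.2. Exact cost of a comparison

Suppose that the learning set ends in the context $x$, and that hold-out chooses between $g^*$ and one other function. Its largest expected excess risk is
$$
R_m(x)=\max_g\ \big(\mathbb L(g)-\mathbb L(g^*)\big)\,\mathbf P_x\big(\hat L_m(g)\le\hat L_m(g^*)\big).
$$

**Theorem 5.1.** If $m\ge p^4$ and $m/8^p\to0$, then, in probability and uniformly in $x$,
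$$
m^{2/3}R_m(x)\to c_*:=\max_{c>0}\frac{c^2}2\,\Phi\Big(-\frac{c^{3/2}}2\Big)\approx0.20 .
$$
If $m/8^p\to\infty$, the limit is $0$. Both statements hold for any rule for ties.

Proposition 4 and Theorem 5.1 are proven in the Appendix.

**Remark 2.** The bias term vanishes in this comparison. So, for $p^4\le m\ll8^p$, any oracle inequality for hold-out that is valid for all candidates on a typical chain has a remainder of at least $(c_*-o(1))m^{-2/3}$, whatever its leading constant. The almost sure bound $O(1/m)$ of [8] can improve on this only once $m$ is as large as the cube of the number of contexts.

## 6. Appendix

### 6.1. Proof of Lemma 2

There are $q^j$ closed paths of length $j$, one for each $j$-periodic sequence of letters. By (2), the probability that some simple cycle, of any length $j$, has weight at least $e^{-j/\ln p}$ is at most $\sum_{j\ge1}(C/\ln p)^{\beta j}=o(1)$. Assume that there is no such cycle.

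Erasing loops splits the edges of a path of length $r\ge\ell_0$ from $x$ into simple cycles and a simple path from $x$. If the cycles have total length at least $r/2$, the weight is at most $e^{-r/(2\ln p)}\le e^{-a}$. So if the path is heavy, there is a heavy simple path of length $\lceil r/2\rceil$ from $x$. By (2), this has probability at most $p^{-(1+o(1))\beta r/2}$. The bound is $o(1/M)$ for $r=p$, and $M^{-1/8+o(1)}$ for $r=\ell_0$. Union bounds prove the first two claims.

For the third, suppose that the heavy paths of length $\ell$ from a non-exceptional $x$ have total weight at least $e^{-u}$. Their longest common initial segment, of length $\ell-r$ say, then has weight at least $e^{-u}$. Let $r_0=\lceil p^{2/3}\rceil$.

If $r\le r_0$, there is a simple path of length $\ell-r_0$ and weight at least $e^{-u}$. This length is still as in (4), and $u<e^\lambda$. By (2)–(4), the expected number of such paths tends to zero.

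If $r>r_0$, two different successors of the end of the common segment each start a heavy path of length $r-1$. Since $x$ is not exceptional, the three pieces are simple and disjoint, so their weights are independent. With $\theta=\beta\ell/u$, the expected number of these configurations is at most
$$
Me^{\theta u}\phi(\theta)^{\ell-r}\,q^2\Big(\frac{Ca}{r-1}\Big)^{2\beta(r-1)} .
$$
For large $p$, we have $Me^{\theta u}\phi(\theta)^\ell\le1$ and $\phi(\theta)^{-1}\le p^\beta$. The last factor is at most $p^{-(4/3-o(1))\beta r}$. The total is thus at most $\sum_{r>r_0}p^{-\beta r/4}=o(1)$. ∎

### 6.2. Proof of Proposition 1

Fix a $2k$-free $x$. All estimates below are uniform in $x$. A path $\gamma$ of length $t$ from $x$ is *regular* if $\gamma_i$ and $\gamma_j$ end with different blocks of $k$ letters whenever $i<j$ and $j\ge k$. A regular path is simple. By the matching bound, a uniform path is regular with probability at least $1-t^2q^{-k}=1-o(1)$.

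A path is *small* if its weight is at most $1/(pM)$. Let $f(z)$ be the total weight of the small regular paths from $x$ to $z$. We will show that
$$
M\,\mathbb E\|f-\rho\pi\|_2^2\to0. \tag{7}
$$
Since $\sigma>0$, the central limit theorem shows that the limit $\rho$ is unchanged if the threshold $\ln M$ is moved by $O(\ln p)$. It is also unchanged if a fixed number of terms of $\Sigma_t$ are given another fixed law.

*Two facts on pairs of paths.* For a regular $\gamma$, define a Markov kernel $K_\gamma$ as follows. From $\gamma_i$, with $i<t$, it moves to $\gamma_{i+1}$ with probability $\kappa$, and to each other successor with probability $(1-\kappa)/(q-1)\le1/q$. Elsewhere it appends a uniform letter. By exchangeability, for every simple path $\gamma'$,
$$
\mathbb E[w(\gamma)w(\gamma')]=q^{-t}K_\gamma(\gamma'), \tag{8}
$$
where $K_\gamma(\gamma')$ is the probability of following $\gamma'$ from its start.

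Next, let $\gamma'$ have the same end as $\gamma$, and index it so that it also ends at time $t$. Suppose that their longest common final segment has $j\le t-p$ edges. Then, wherever $\gamma'_s$ is defined,
$$
\gamma'_s\notin\gamma\qquad\text{for }t-j-p+k\le s<t-j. \tag{9}
$$
Indeed, $\gamma'_s\ne\gamma_s$, because the letters at time $t-j-p$ differ. These two contexts share their last $k$ letters. Since $s\ge k$, no other vertex of $\gamma$ ends with this block.

*The cross term.* The quantity $M\langle f,\pi\rangle$ is the sum of $w(\gamma)w(\gamma')$ over small regular $\gamma$ and paths $\gamma'$ of length $k$ with the same end. Such a $\gamma'$ is simple, because its vertices end with the same $k$-blocks as $\gamma_{t-k},\dots,\gamma_t$.

Given $\gamma$ and $j<k$, exactly $(q-1)q^{k-j-1}$ of these paths share exactly $j$ final edges with $\gamma$. By (9), each has $K_\gamma(\gamma')=\kappa^jq^{j-k}$. Under the law with density proportional to $w(\gamma)w(\gamma')$, the other $t-j$ edges of $\gamma$ contribute independent copies of $\xi$ to $-\ln w(\gamma)$. So, for fixed $j$, the path $\gamma$ is small with probability $\rho+o(1)$. Hence
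$$
\liminf M\,\mathbb E\langle f,\pi\rangle\ge\rho\,(1-1/q)\sum_{j\ge0}\kappa^j=\rho\,C_*. \tag{10}
$$

*The square term.* In $M\,\mathbb E\|f\|_2^2$, the pairs $\gamma=\gamma'$ contribute at most $1/p$. Consider distinct regular paths from $x$ with the same end, having exactly $i$ common initial edges and $j$ common final edges. Their letters differ first at time $i+1$ and last at time $t-j-p$, so $r:=t-j-p-i\ge1$. We call the pair *clean* if $\gamma'_s\notin\gamma$ for $i<s<t-j$.

For a clean pair,
$$
K_\gamma(\gamma')=\kappa^{i+j}\,\frac{1-\kappa}{q-1}\,q^{-(r+p-1)} .
$$
Given $\gamma,i,j$, there are at most $(q-1)^2q^{r-2}$ choices of $\gamma'$ if $r\ge2$, and $q-1$ if $r=1$. The contribution of $(i,j)$ is thus at most $\kappa^{i+j}$.

For fixed $(i,j)$, we have $r\ge2$ when $p$ is large. Under the law biased by $w(\gamma)w(\gamma')$, the unshared vertices give independent copies of $\xi$, so both paths are small with probability $\rho^2+o(1)$. By dominated convergence, the clean pairs contribute at most
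$$
\rho^2(1-\kappa)(1-1/q)\sum_{i,j\ge0}\kappa^{i+j}+o(1)=\rho^2C_*+o(1).
$$

For a pair that is not clean, (9) shows that $\gamma'$ returns to $\gamma$ before time $t-j-p+k$. From that time on, its letters are those of $\gamma$, and by (9) they have $K_\gamma$-probability $\kappa^jq^{k-p}$. These pairs therefore contribute at most $q^kR/(1-\kappa)$. Here $R$ is the probability that a uniform $\gamma$ is regular and that the $K_\gamma$-chain from $x$ branches off and hits $\gamma$ again by time $t$.

Up to its first return, a trajectory that branches off after $i$ steps has at most $\kappa^i$ times the probability that it has under the following rule: copy $i$ letters of $\gamma$, then draw independent uniform letters. Under this rule, consider the event that the letters at time $i+1$ differ and $\gamma'_s=\gamma_{s'}$, for given $s>i$ and $s'$.

- If $s,s'\le2k$, it is impossible, since $x$ is $2k$-free.
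- If $s\ne s'$ and $\max(s,s')>2k$, the matching bound gives probability at most $q^{-2k}$.
- If $s=s'$, it requires $s>i+p$ and has probability at most $q^{-p}$.

Thus $R\le Ct^2q^{-2k}$, and these pairs contribute $o(1)$. So $M\,\mathbb E\|f\|_2^2\le\rho^2C_*+o(1)$. With (5) and (10), this proves (7).

*Conclusion.* By (7), $\mathbb E\|f-\rho\pi\|_1\to0$. Since $f\le P^t(x,\cdot)$,
$$
d_{TV}(P^t(x,\cdot),\pi)\le1-\rho+\|f-\rho\pi\|_1 .
$$
Conversely, let $\Lambda$ be the set of ends of the paths of length $t$ from $x$ with weight at least $p/M$. Then $|\Lambda|\le M/p$, and (1) gives $\mathbb EP^t(x,\Lambda)\ge1-\rho-o(1)$. By (5), the expected distance is at least $1-\rho-o(1)$. The two bounds together imply convergence in $L^1$. ∎

### 6.3. Proof of Proposition 2

We use the convex distance inequality of Talagrand [15, Theorem 4.1.1]. On a product probability space, let $\mathcal A$ have probability at least $1/2$, and put
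$$
d_c(\omega,\mathcal A)=\sup_{c\ge0,\ \|c\|_2\le1}\ \inf_{\omega'\in\mathcal A}\ \sum_{v:\,\omega_v\ne\omega'_v}c_v .
$$
Then $\mathbb P(d_c(\omega,\mathcal A)\ge s)\le2e^{-s^2/4}$.

Here $\omega$ denotes the whole kernel. Fix $x,\ell,t$, and let $B$ be the set of contexts reachable from $x$ in fewer than $\ell$ steps. We condition on $\omega_B=(\omega_v)_{v\in B}$, which fixes $\mu=\mu_{x,\ell}$. With this $\mu$ held fixed, set
$$
F(\omega)=\big\|\mu P^t-|\mu|\,\nu P^k\big\|_1 .
$$
Suppose that the kernel is changed on a set of contexts, and couple the walks until they hit this set. Then $F$ changes by at most twice the sum of the masses with which the walks from $\mu$ and $\nu$ hit it. In particular,
$$
|F(\omega)-F(\omega')|\le2\sum_{v:\,\omega_v\ne\omega'_v}G_\omega(v),\qquad G_\omega=\sum_{s<t}\mu P^s+\sum_{s<k}\nu P^s. \tag{11}
$$

*The conditional mean.* We claim that $\mathbb E[F\mid\omega_B]=o(1)$, uniformly in $x,\ell,t,\omega_B$. Let $\tilde\omega$ be obtained from $\omega$ by resampling $\omega_B$. It has the original law and is independent of $\omega_B$. The contexts that are not $2k$-free have $\mu$-mass at most $4k^2q^{2k}e^{-a}=o(1)$. Proposition 1 with $\rho=1$, applied along any sequence of admissible $t$, then gives $\mathbb E[F(\tilde\omega)\mid\omega_B]=o(1)$.

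It remains to show that the two walks in $\tilde\omega$ rarely hit $B$. For the walk from $\nu$, the probability is at most $k|B|q^k/M=o(1)$. For the walk from $\mu$, equation (1) and Lemma 1(3) show that its averaged law is within $o(1)$ of that of a uniform path started from $\mu$.

Such a path starts at a word $x_{\ell+1}\cdots x_p\zeta$, where each word $\zeta$ of $\ell$ letters has mass at most $e^{-a}$. The first $p-\ell$ letters of a word of $B$ take at most $\ell$ values. Consider the position after $s$ steps.

- If $s\le\ell$, it is not in $B$, since $x$ is $2\ell$-free.
- If $\ell<s\le p-\ell$, its first $p-\ell$ letters contain $\zeta$ at a fixed place. So it is in $B$ with mass at most $\ell e^{-a}$.
- If $s>p-\ell$, these letters include at least $p-2\ell$ uniform ones. So it is in $B$ with mass at most $\ell q^{2\ell-p}$.

The sum over $s<t$ is $o(1)$, which proves the claim.

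*Concentration.* On the event of Lemma 2(1), we have $\mu P^s(v)\le e^{-a}$ for all $s$ and $v$. For $\ell+s\le p$, this holds because at most one path of length $\ell+s$ joins $x$ to $v$. For $\ell+s>p$, it holds because all entries of $P^p$ are at most $e^{-a}$. Also $\nu P^s\le q^k/M\le e^{-a}$ for $s<k$. Hence
$$
\|G_\omega\|_2^2\le\|G_\omega\|_1\|G_\omega\|_\infty\le(t+k)^2e^{-a}.
$$

For large $p$, the set $\mathcal A=\{F\le\varepsilon/2\}$ has conditional probability at least $1/2$. If $F(\omega)>\varepsilon$ and the event of Lemma 2(1) holds, then (11) gives
$$
d_c(\omega,\mathcal A)\ge\frac{\varepsilon e^{a/2}}{4(t+k)} .
$$
This has probability at most $2\exp(-\varepsilon^2e^a/(Cp^2))$. Since $e^a$ exceeds every power of $p$, a union bound over the $O(Mp^2)$ triples $(x,\ell,t)$ completes the proof. ∎

### 6.4. Proof of Proposition 3

A *corridor* is a simple path of length $\ell$ and weight at least $e^{-u-\varepsilon/3}$, all of whose transitions have probability greater than $1/2$. A corridor is determined by its start. Let $\chi$ be the probability that a given simple path $\gamma$ is a corridor, and let $J$ be the number of corridors. By Lemma 1, $\mathbb EJ\sim Mq^\ell\chi$.

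*First moment.* Let $\theta=\beta\ell/u$, and bias the law of the kernel by $w(\gamma)^\theta$. If $U_1,\dots,U_\ell$ are the transition probabilities along $\gamma$, the variables $-\theta\ln U_i$ are then independent, with Laplace transform
$$
\frac{\phi((1+s)\theta)}{\phi(\theta)}\to(1+s)^{-\beta},\qquad s>-1 .
$$
Their mean tends to $\beta$, and their exponential moment of order $1/2$ stays bounded. Therefore $-\ln w(\gamma)\to u$ in biased probability, and the biased probability that some $U_i\le1/2$ is at most $C\ell2^{-\theta/2}=o(1)$. Removing the bias gives
$$
\chi\ge q^{-\ell}\phi(\theta)^\ell e^{\theta u-o(\ell)} .
$$
By (3), $\mathbb EJ\ge N_\ell(u)e^{-o(D)}$, which grows exponentially in $D$.

*Second moment.* Disjoint paths are corridors independently. A corridor that meets $\gamma$ is determined by its initial segment up to its first vertex in $\gamma$. There are at most $(\ell+1)q^j$ possible segments of length $j\le\ell$. By exchangeability, all transitions of such a segment exceed $1/2$ with probability at most $q^{-j}$, independently of the weights on $\gamma$. Hence $\operatorname{Var}J\le(\ell+1)^2\,\mathbb EJ$, and $J/\mathbb EJ\to1$ in probability.

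*After the corridor.* Let $I(v)$ be the total weight of the paths of length $t$ from $v$ that have weight at least $p/M$. Keep only those continuations of a corridor for which the whole path is simple. By (1) and Lemma 1,
$$
\mathbb E\sum_{\gamma\text{ corridor}}I(\gamma_\ell)\ge(1-o(1))\,Mq^\ell\chi\;\mathbb P\big(\Sigma_t\le\ln(M/p)\big)=(1-o(1))\,\mathbb EJ .
$$
Since $I\le1$, the expected number of corridors with $I(\gamma_\ell)<1-\varepsilon/3$ is $o(\mathbb EJ)$. So w.h.p. at least $\mathbb EJ/2$ corridors have $I(\gamma_\ell)\ge1-\varepsilon/3$.

From the start of each of them, the law at time $\ell+t$ gives mass at least $e^{-u}-2\varepsilon/3$ to a set of at most $M/p$ contexts. By (5), w.h.p. all such sets have $\pi$-mass at most $\varepsilon/3$. ∎

### 6.5. Proof of Proposition 4

Fix $z$ and the kernel at all other contexts, and let $U=\omega_z(1)$ vary. The mean return time $1/Q(z)$ is a positive affine function of $U$. So $Q(z)$ is convex and monotone in $U$. Convexity gives
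$$
\mathbb E\big[Q(z)\mathbf 1_{h_z\le s}\big]\le s\,\mathbb EQ(z).
$$

Let $V'$ be the set of backward $k$-free contexts. For $z\in V'$, the value $\pi(z)$ does not depend on $U$. By monotonicity, for $U\in[1/4,3/4]$, the error $|Q(z)-\pi(z)|$ is at most four times its average over $U\in[0,1]$. Setting $\Psi'=\sum_{z\in V'}\pi(z)\mathbf 1_{h_z\le s}$, we get from (6) and Lemma 1
$$
\mathbb E|\Psi(s)-\Psi'|\le4s\,\mathbb E\|Q-\pi\|_1+s\,\mathbb EQ(V\setminus V')=o(s).
$$

Now $\mathbb E\Psi'\sim s$. Each term of $\Psi'$ depends on the kernel at no more than $2^{k+1}$ contexts, and is independent of each of the other terms with at most $4^{k+1}$ exceptions. Since $\pi\le2^k/M$,
$$
\operatorname{Var}\Psi'\le\frac{C_*s}M+\frac{4^{2k+1}s^2}M=o(s^2).\qquad∎
$$

### 6.6. Proof of Theorem 5.1

Put $\delta=m^{-1/3}$, and first suppose that $m/8^p\to0$. By Theorem 4.1 and Proposition 4, every subsequence has a further subsequence along which, almost surely,
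$$
t_{mix}\le2p\ \text{ eventually},\qquad\Psi(c\delta)/\delta\to c\ \text{ for all }c>0. \tag{12}
$$
Rational $c$ suffice here, by monotonicity. It is therefore enough to treat deterministic kernels satisfying (12), with arbitrary sequences of contexts $x$ and functions $g$.

Let $\Gamma=\{g\ne g^*\}$, and set
$$
\Delta=\mathbb L(g)-\mathbb L(g^*)=\sum_{z\in\Gamma}Q(z)h_z,\qquad S=m\big(\hat L_m(g)-\hat L_m(g^*)\big).
$$
Recall that $d(t)\le2^{-\lfloor t/t_{mix}\rfloor}$ (see [11, Section 4.5] or [14]). As in [8], we use a gap. With $b=2p\lceil\log_2m\rceil$, the chain from $x$ can be coupled with a stationary chain from time $b$ on, except with probability $1/m$. The two values of $S$ then differ by at most $2b=o(1/\delta)$. So we may work with the stationary chain and the events $\{S\le2b\}$ and $\{S<-2b\}$.

For $0\le f\le1$, we have $|\operatorname{Cov}(f(Z_0),f(Z_t))|\le Q(f)d(t)$. Hence
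$$
\operatorname{Var}\sum_{t<m}f(Z_t)\le8mp\,Q(f). \tag{13}
$$
Write $S=S_1+S_2$, with $S_1=\sum_{t<m}h_{Z_t}\mathbf 1_\Gamma(Z_t)$. Then $S_1$ has mean $m\Delta$ and variance at most $8mp\Delta$. The term $S_2$ is a martingale with increments bounded by $2$ and predictable variation $\sum_{t<m}(1-h_{Z_t}^2)\mathbf 1_\Gamma(Z_t)$. If $m\Delta\ge4b$, Chebyshev's inequality gives
$$
\Delta\,\mathbf P(S\le2b)\le C\Big(\frac{Q(\Gamma)}{m\Delta}+\frac pm\Big). \tag{14}
$$

*Extreme values of $\Delta$.* If $\Delta/\delta^2\to0$, the cost of $g$ is trivially $o(\delta^2)$. If $\Delta/\delta^2\to\infty$, insert $Q(\Gamma)\le\Psi(c\delta)+\Delta/(c\delta)$ in (14). The cost is at most $(C/c+o(1))\delta^2$ for every $c$, so it is again $o(\delta^2)$.

*Critical values of $\Delta$.* Suppose that $\Delta/\delta^2\to c^2/2$, with $0<c<\infty$. Let $\Gamma_c=\{z:h_z\le c\delta\}$. By (12), the corresponding excess risk is
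$$
\Delta_c=c\delta\,\Psi(c\delta)-\int_0^{c\delta}\Psi(s)\,ds\sim c^2\delta^2/2 .
$$
Since $(\mathbf 1_\Gamma(z)-\mathbf 1_{\Gamma_c}(z))(h_z-c\delta)\ge0$ for every $z$,
$$
Q(\Gamma)\le\Psi(c\delta)+\frac{\Delta-\Delta_c}{c\delta}=(c+o(1))\delta .
$$
Along a subsequence, $Q(\Gamma)/\delta\to c'\le c$. By (13), $\delta S_1\to c^2/2$ in probability. Since $\sum_\Gamma Q(z)h_z^2\le\Delta=o(\delta)$, equation (13) also shows that the predictable variation of $\delta S_2$ tends to $c'$ in probability. The increments of $\delta S_2$ tend to zero uniformly.

The martingale central limit theorem [9, Corollary 3.1] thus gives $\delta S\Rightarrow\mathcal N(c^2/2,c')$. The cost of $g$, divided by $\delta^2$, tends to
$$
\frac{c^2}2\,\Phi\Big(-\frac{c^2}{2\sqrt{c'}}\Big)\le\frac{c^2}2\,\Phi\Big(-\frac{c^{3/2}}2\Big),
$$
where the left side is zero if $c'=0$. Equality holds for $\Gamma=\Gamma_c$. Maximizing over $c$ proves the first statement.

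Finally, let $m/8^p\to\infty$. W.h.p. $t_{mix}\le2p$, so the coupling and (14) remain valid. Since $Q(\Gamma)\le\Delta/h$ and $1/h=O_{\mathbb P}(2^p)$,
$$
\max_xR_m(x)\le\frac{C(h^{-1}+b)}m=o_{\mathbb P}(m^{-2/3}).\qquad∎
$$
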